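# THE PROFIT OF THE GREEDY HEURISTIC FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM OVER A RANGE OF FIXED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thizy's ex-post bound measures the error of the greedy heuristic against a reference value that includes the fixed costs. Without that reference, the greedy profit on $n$ sites can fall below the optimum by a factor of order $n$. We determine how much of this loss can persist when all fixed costs are multiplied by a common factor that ranges over a fixed interval. Revenues are nonnegative and fixed costs are positive. The worst case of the median ratio of optimal to greedy profit is $\Theta(\log n)$ for equal fixed costs, $\exp\big((\sqrt2+o(1))\sqrt{\ln n\ln\ln n}\big)$ for fixed costs within a factor $n^\gamma$ of each other ($\gamma\ge1$ fixed), and $\Theta(\sqrt n)$ for arbitrary fixed costs. Unless P = NP, no polynomial algorithm improves the order $\log n$ in the first case or the exponent $1/2$ in the last, even at a multiplier of its own choosing.

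## 1. Introduction

The uncapacitated facility location problem asks which of $n$ sites should be opened to maximize revenue less fixed costs. One of its oldest solution methods is the Greedy Heuristic of Kuehn and Hamburger [10], which repeatedly opens the site that adds the most profit. Cornuéjols, Fisher and Nemhauser [3] bounded its relative error by $1/e$. Thizy [14] sharpened this bound using the increments observed during the run.

The error in [14] is $(z-z_G)/(z-z_R)$, where $z$ is the value of the linear relaxation, $z_G$ the greedy value and $z_R$ a reference value. When every site may be opened and the smallest revenue of each demand is normalized to zero, $-z_R$ is $n$ times the largest fixed cost. This term can dwarf the profit, so the natural improvement is to delete it and bound $z/z_G$.

For a single vector of fixed costs that improvement is impossible. The ratio $z/z_G$ can be of order $n$, and no polynomial algorithm has a constant ratio unless P = NP [6]. Earlier work therefore either keeps a reference value [1] or states guarantees in terms of the revenue $V^*$ and fixed cost $f^*$ of an optimal solution. A profit of $(1-1/e)V^*-f^*$ is obtained in [7]. Selecting sites by added revenue per unit of cost gives $V^*-f^*-f^*\ln(V^*/f^*)$ [6, 9]. Neither expression guarantees a positive fraction of $V^*-f^*$ as $f^*$ approaches $V^*$.

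In practice, fixed costs are investments converted into periodic charges by a common factor $\tau$, such as an annuity rate. This article asks how poor the heuristic can remain, on one instance, as $\tau$ runs through $[1,1+\sigma]$. Table 1 gives the answer.

TABLE 1. Ratio of optimal to computed profit, for fixed $\sigma\in(0,1]$, $\gamma\ge1$ and $\varepsilon>0$.

| Fixed costs | Greedy Heuristic: worst case of the median over $\tau$ | NP-hard to attain at even one $\tau$ |
|---|---|---|
| equal | $\Theta(\log n)$ | $\ln n/(250\sigma)$ |
| within a factor $n^\gamma$ | $\exp\big((\sqrt2+o(1))\sqrt{\ln n\ln\ln n}\big)$ | $\ln n/(250\sigma)$ |
| arbitrary | $\Theta(\sqrt n)$ | $n^{1/2-\varepsilon}$ |

The upper bounds hold against the linear relaxation. The matching examples hold against the integer optimum, at every $\tau$ in the interval. In the second row, the selection rule of [6, 9] has median ratio $O(\log n)$, so there the Greedy Heuristic is provably not the best choice.

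Perturbing a worst-case instance is the idea of smoothed analysis [13]. The closest model is that of Rubinstein and Zhao [12], who perturb only the cardinality bound of a submodular maximization problem; the ratios in their setting are constants. Our logarithmic upper bound is a short combination of the known analysis of the rule of [6, 9] with an integration along a demand curve, as used for item pricing in [2]. The other two upper bounds compare greedy runs at different multipliers. To our knowledge, these two bounds and the lower bounds over an interval are new.

Section 2 states the problem and Section 3 the heuristics. Section 4 recalls the Lagrangian bound. Section 5 proves the upper bounds, and Section 6 constructs instances that attain them. Section 7 discusses extensions. One reduction is deferred to the Appendix.

## 2. Problem formulation

Let $c_{ij}\ge0$ be the revenue from serving Demand $i$ at Site $j$, and let $f_j>0$ be the fixed cost of Site $j$. For a multiplier $\tau>0$, the problem is:

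$$P(\tau):\quad \max\ \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}-\tau\sum_{j=1}^n f_jy_j \tag{1}$$

$$\text{subject to:}\quad \sum_{j=1}^n x_{ij}\le1\quad\text{for all } i \tag{2}$$

$$0\le x_{ij}\le y_j\le1\quad\text{for all } i,j \tag{3}$$

$$y_j \text{ integer for all } j. \tag{4}$$

We use the following notation:

- $z_I(\tau)$ is the optimum of (1)–(4), and $z(\tau)$ that of the relaxation (1)–(3).
- $V(y)$ is the largest revenue allowed by (2)–(3) for a given $y\in[0,1]^n$. The profit is $\pi(y,\tau)=V(y)-\tau f\cdot y$, and $|y|=\sum_jy_j$.
- A set $S$ of sites is identified with its 0–1 vector, and $\rho_j(S)=V(S\cup\{j\})-V(S)$.
- $V(\{j\})/f_j$ is the *break-even multiplier* of Site $j$, and $\tau^*$ is the largest of these.
- $\Phi=f_{\max}/f_{\min}$ is the *spread* of the fixed costs.
- $W=[1,1+\sigma]$, where $0<\sigma\le1$, and $a^+=\max(a,0)$.

In [14], Constraint (2) is an equality. When $\tau<\tau^*$ this changes neither optimum. Indeed, an optimal $y$ then has $|y|\ge1$, since otherwise it could be scaled up, so every demand can be fully assigned at no loss.

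## 3. The greedy heuristic

The *gain* of Site $j$ at the set $S$ is $\rho_j(S)-\tau f_j$. The Greedy Heuristic [10] is:

**Step 1.** Let $S=\emptyset$.

**Step 2.** If no site has positive gain, stop with the value $z_G(\tau)=\pi(S,\tau)$.

**Step 3.** Add a site of largest gain to $S$ and return to Step 2.

Ties go to the smallest index; the examples of Section 6 work for any tie rule. Since $\rho_j(S)$ does not increase as $S$ grows, the gains collected are nonincreasing.

The *Ratio Heuristic* [6, 9] instead selects a site maximizing $\rho_j(S)/f_j$ in Step 3. Its value is denoted $z_Q(\tau)$. The two heuristics coincide when the fixed costs are equal.

We study $R(\tau)=z(\tau)/z_G(\tau)$, with the convention $0/0=1$.

## 4. A Lagrangian bound

Given $S$, attach to Constraints (2) the multipliers $u_i=\max_{j\in S}c_{ij}$, with $u_i=0$ if $S$ is empty. Since $c_{ij}x_{ij}\le u_ix_{ij}+(c_{ij}-u_i)^+y_j$, we obtain the bound that underlies [3, 14]:

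$$\pi(y,\tau)\le V(S)+\sum_j y_j\big(\rho_j(S)-\tau f_j\big). \tag{5}$$

Splitting each $x_{ij}$ in the proportion $y'_j:y''_j$ also gives

$$\pi(y'+y'',\tau)\le\pi(y',\tau)+\pi(y'',\tau)\qquad(y',y''\ge0,\ y'+y''\le1). \tag{6}$$

Taking $S=\emptyset$ in (5) shows that $R(\tau)\le n$ and that $z(\tau)=0$ for $\tau\ge\tau^*$. As a maximum of affine functions, $z$ is convex. It is therefore continuous, and it is positive and strictly decreasing for $\tau<\tau^*$.

## 5. Worst-case analysis over a range of multipliers

The analysis rests on one observation. A run that performs badly has collected a large revenue with few sites and spent nearly all of it on fixed costs. At a slightly lower multiplier, those few sites form a profitable solution, against which the next run can be measured.

**Lemma 1.** Let $0<v\le\pi(y,\tau)$. The greedy run at $\tau$ passes through a nonempty set $S$ such that

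$$V(S)\ge \frac v2,\qquad \pi(S,\tau)\ge0,\qquad |S|\le\frac{2\,|y|\,z_G(\tau)}{v}.$$

*Proof.* Put $g=v/(2|y|)$, and let $S$ consist of the sites selected with a gain greater than $g$. They form an initial segment of the run, and every gain at $S$ is at most $g$. By (5), $v\le V(S)+g|y|$. Hence $V(S)\ge v/2$ and $S\neq\emptyset$. The other two claims follow from $g|S|\le\pi(S,\tau)\le z_G(\tau)$. □

**Lemma 2.** Let $I\subseteq[1,2]$ be an interval. Suppose that $|y|\le N$ and

$$0<v\le\pi(y,\tau)\le z(\tau)\le Av\qquad\text{for all }\tau\in I.$$

For an integer $k\ge2$ and a real $\delta>0$, put

$$r=2A\,N^{1/k}\,(4/\delta)^{(k-1)/2}. \tag{7}$$

Then the set $B=\{\tau\in I: R(\tau)>r\}$ has measure at most $(k-1)\delta$.

*Proof.* Suppose not. By averaging, some translate of $\delta\mathbb Z$ meets $B$ in at least $k$ points. So $B$ contains points $t_1>\dots>t_k$ at mutual distance at least $\delta$.

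Put $v_l=(\delta/4)^{l-1}v$ and $y^1=y$. Assume that $\pi(y^l,t_l)\ge v_l$, which holds for $l=1$. Let $y^{l+1}$ be the set $S$ given by Lemma 1 for $y^l$, $v_l$ and $t_l$. Since $z_G(t_l)<Av/r$,

$$1\le|y^{l+1}|<|y^l|\cdot\frac{2A}{r}\Big(\frac4\delta\Big)^{l-1}. \tag{8}$$

Moreover $t_l\,f\cdot y^{l+1}\le V(S)$. So, if $l<k$,

$$\pi(y^{l+1},t_{l+1})\ge V(S)\Big(1-\frac{t_{l+1}}{t_l}\Big)\ge\frac{v_l}2\cdot\frac\delta2=v_{l+1},$$

and the construction continues. Combining (8) for $l=1,\dots,k$ gives

$$1<N(2A/r)^k(4/\delta)^{k(k-1)/2}=1,$$

a contradiction. □

**Corollary 1.** Under the hypotheses of Lemma 2, $\int_I R(\tau)\,d\tau\le8A\sqrt{N|I|}$, where $|I|$ is the length of $I$.

*Proof.* With $k=2$, the set where $R>r$ has measure at most $\min\{|I|,\,16A^2N/r^2\}$ for every $r>0$. Integrate over $r$. □

With arbitrary fixed costs, $z$ can change by many orders of magnitude on $W$, so Corollary 1 must be applied to many subintervals. The next proof shares the $n$ sites among them.

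**Proposition 1.** For every instance and every $\sigma\in(0,1]$,

$$\frac1\sigma\int_W R(\tau)\,d\tau\le500\sqrt{n/\sigma}.$$

*Proof.* Assume $\tau^*>1$, as otherwise $R=1$ on $W$. Scale the data so that $z(1)=1$.

1. Define $1=t_0<t_1<\cdots$ by $z(t_h)=4^{-h}$; these points converge to $\tau^*$. For $h\ge1$, let $I_h=[t_{h-1},t_h]$, let $\Delta_h$ be its length, and put $b_h=4^{-h}/\Delta_h$. The chord of $z$ over $I_h$ has slope $-3b_h$, so $b_1\ge b_2\ge\cdots$ by convexity. Let

$$\mu(b)=\max\{|u| : u\in[0,1]^n,\ f\cdot u\le b\}.$$

This function is nondecreasing, with values in $[0,n]$.

2. We find a small solution that is profitable throughout $I_h$. Let $y$ be optimal for the relaxation at $t_h$. From $z(t_{h-1})\ge z(t_h)+\Delta_h\,f\cdot y$ we get $f\cdot y\le3b_h$.

Let $u$ attain $\mu(b_{h+1})$. Put $y'=\min(y,u)$ componentwise, and $y''=y-y'$. Then

$$\pi(y',t_h)\le z(t_{h+1})+\Delta_{h+1}b_{h+1}=\tfrac12\,4^{-h}.$$

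By (6), $y''$ has profit at least $\frac12 4^{-h}$ at $t_h$, and hence on all of $I_h$.

The vector $u+y''=\max(u,y)$ lies in $[0,1]^n$ and costs at most $b_{h+1}+3b_h\le4b_h$. Therefore

$$|y''|\le N_h:=\mu(4b_h)-\mu(b_{h+1})\le n.$$

Corollary 1, with $A=8$, now gives

$$\int_I R\le64\sqrt{N_h|I|}\qquad\text{for every interval } I\subseteq I_h. \tag{9}$$

3. Let $\mathcal H=\{h: I_h\subseteq W\}$. Write $N_h=N'_h+N''_h$, where

$$N'_h=\mu(b_h)-\mu(b_{h+1}),\qquad N''_h=\mu(4b_h)-\mu(b_h).$$

The $N'_h$ sum to at most $n$. The Cauchy–Schwarz inequality gives $\sum_{\mathcal H}\sqrt{N'_h\Delta_h}\le\sqrt{n\sigma}$.

For the other terms, define for each $l\in\mathbb Z$

$$\mathcal H_l=\{h\in\mathcal H: 4^l\le b_h<4^{l+1}\},\qquad n_l=\mu(4^{l+2})-\mu(4^l).$$

Then $\sum_l n_l\le2n$. If $\mathcal H_l$ is nonempty, let $h(l)$ be its least element. Every $h\in\mathcal H_l$ satisfies $N''_h\le n_l$ and $\Delta_h\le4^{1-(h-h(l))}\Delta_{h(l)}$. Summing a geometric series within each nonempty class,

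$$\sum_{\mathcal H}\sqrt{N''_h\Delta_h}\le4\sum_l\sqrt{n_l\Delta_{h(l)}}\le4\sqrt{2n\sigma}.$$

4. At most one further $I_h$ meets $W$ in positive length. By (9), it contributes at most $64\sqrt{n\sigma}$. The multipliers $\tau\ge\tau^*$ contribute at most $\sigma$. Altogether,

$$\int_WR\le64(2+4\sqrt2)\sqrt{n\sigma}+\sigma\le500\sqrt{n\sigma}.\qquad\square$$

By Markov's inequality, the median of $R$ on $W$ is at most $1000\sqrt{n/\sigma}$. When the spread is polynomial, few subintervals are needed and longer chains in Lemma 2 become useful.

**Proposition 2.** Fix $\gamma\ge1$. For every instance with $\Phi\le n^\gamma$,

$$\ln R(\tau)\le\sqrt{2\ln n\ln\ln n}+O(\sqrt{\ln n})$$

for all $\tau\in[1,2]$ outside a set of measure $O(1/\sqrt{\ln\ln n})$. The implied constants depend only on $\gamma$.

*Proof.* Discard the interval $(\tau^*-1/n,\tau^*)$. Since $R=1$ beyond it, only $[1,\bar\tau]$ remains, where $\bar\tau=\min\{2,\tau^*-1/n\}$. We may assume $\bar\tau>1$.

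We have $z(\bar\tau)\ge f_{\min}/n$ and $z(1)\le z(\bar\tau)+nf_{\max}$. Hence $z(1)/z(\bar\tau)\le1+n^{\gamma+2}$. So $[1,\bar\tau]$ splits into $O(\sqrt{\ln n})$ intervals, on each of which $z$ varies by a factor of at most $A=\exp\sqrt{\ln n}$.

Apply Lemma 2 to each interval, with $y$ optimal at its right endpoint and

$$N=n,\qquad\delta=\frac1{\ln n},\qquad k=\Big\lceil\sqrt{2\ln n/\ln\ln n}\,\Big\rceil.$$

By (7),

$$\ln r=\frac{\ln n}k+\frac{k-1}2\ln\ln n+O(\sqrt{\ln n})\le\sqrt{2\ln n\ln\ln n}+O(\sqrt{\ln n}).$$

The exceptional sets have total measure $O(k\delta\sqrt{\ln n})=O(1/\sqrt{\ln\ln n})$. □

**Proposition 3.** Let $0<\varepsilon<\frac12$. For every instance, and all $\tau\in W$ outside a set of measure at most $2\varepsilon\sigma$,

$$\frac{z(\tau)}{z_Q(\tau)}\le1+\frac2{\varepsilon\sigma}\ln\Big(1+\frac{n\Phi}\varepsilon\Big).$$

For equal fixed costs, the same bound holds for $R(\tau)$, with $\Phi=1$.

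*Proof.* The Ratio Heuristic takes sites in an order $j_1,j_2,\dots$ that does not depend on $\tau$. Let $\rho_k$ be the revenue added by $j_k$. The ratios $\rho_k/f_{j_k}$ are nonincreasing, so $z_Q(\tau)=\sum_k(\rho_k-\tau f_{j_k})^+$.

No gain is positive at the final set $S$. Therefore (5) gives the ex-post bound

$$z(\tau)\le V(S)=z_Q(\tau)-\tau z_Q'(\tau)$$

wherever $z_Q$ is differentiable.

Discard $(\tau^*-\varepsilon\sigma,\tau^*)$ and put $\bar\tau=\min\{1+\sigma,\tau^*-\varepsilon\sigma\}$; again we may assume $\bar\tau>1$. Then $z_Q(\bar\tau)\ge\varepsilon\sigma f_{\min}$ and $z_Q(1)\le z_Q(\bar\tau)+\sigma nf_{\max}$. As $\tau\le2$,

$$\int_1^{\bar\tau}\Big(\frac z{z_Q}-1\Big)\,d\tau\le2\ln\frac{z_Q(1)}{z_Q(\bar\tau)}\le2\ln\Big(1+\frac{n\Phi}\varepsilon\Big).$$

Markov's inequality completes the proof. □

## 6. Instances that attain the bounds

The examples are specified by stand-alone revenues $a_j$ and symmetric *overlaps* $w_{jj'}\ge0$ satisfying

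$$\sum_{j'\ne j}w_{jj'}\le a_j\quad\text{for all } j. \tag{10}$$

Each pair $\{j,j'\}$ has a demand worth $w_{jj'}$ at those two sites and zero elsewhere. Each site also has a private demand worth the slack in (10). Thus

$$\rho_j(S)=a_j-\sum_{j'\in S}w_{jj'}\qquad(j\notin S).$$

Overlaps not mentioned are zero. An example with fewer than $n$ sites is completed by sites of zero revenue and cost $f_{\min}$.

We begin with the example for Proposition 2. Its sites are arranged in levels. Each level attracts the heuristic before the level beneath it and removes almost all of that level's profit, whatever the multiplier.

**Proposition 4.** As $n\to\infty$, there are instances with $n$ sites and $\Phi\le n$ such that

$$\frac{z_I(\tau)}{z_G(\tau)}\ge\exp\Big((\sqrt2-o(1))\sqrt{\ln n\ln\ln n}\Big)\qquad\text{for every }\tau\in[1,2].$$

*Proof.*

1. *Construction.* Take integers $k\ge1$ and $\lambda\ge2$, and define

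$$\eta_l=\lambda^{l-k-2}\quad(0\le l\le k),\qquad M_k=1,\qquad M_l=3M_{l+1}/\eta_{l+1}\quad(0\le l<k).$$

For each level $l$ and each $s\in\eta_l\mathbb Z\cap[0,2]$, create a group $(l,s)$ of $M_l$ sites with

$$f_j=e^{\lambda s}/M_l,\qquad a_j=(3-s)f_j.$$

A site $j'$ of group $(l+1,s')$ is *above* a site $j$ of group $(l,s)$, and $j$ is *below* $j'$, if $s'\ge s+2\eta_{l+1}$. In that case put

$$w_{jj'}=\eta_{l+1}f_j/M_{l+1}.$$

Opening a whole group above $j$ thus lowers the gain of $j$ by $\eta_{l+1}f_j$.

Comparison with an integral gives

$$\sum_{s\in\eta_l\mathbb Z,\ s\le p}e^{\lambda s}\le\frac{e^{\lambda(p+\eta_l)}}{\lambda\eta_l}. \tag{11}$$

The overlaps of a site $j$ of group $(l,s)$ with the sites above it total at most $(2-s)f_j$. For $l\geq1$, by (11), its overlaps with the sites below it total at most

$$\frac{\eta_l}{M_l}\cdot\frac{e^{\lambda s}}{\lambda\eta_{l-1}}=f_j.$$

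Hence (10) holds.

2. *Order of selection.* Put $t=3-\tau\in[1,2]$. A site of group $(l,s)$ has initial gain $(t-s)f_j\le2f_j$, so it can be opened only if $s<t$. Call it *ripe* if $s\le t-\eta_l$. We claim that a site is opened only after all the ripe sites above it.

Consider the first violation: a site $j$ of group $(l,s)$ is opened while a ripe site $j'$ above it, in group $(l+1,s')$, is closed. Because this is the first violation, no site below $j'$ is open yet.

If $l+1=k$, the gain of $j'$ is $(t-s')f_{j'}$. Otherwise, the open sites above $j'$ belong to groups $(l+2,s'')$ with $s'+2\eta_{l+2}\le s''<t$. They lower its gain by at most $(t-s'-\eta_{l+2})^+f_{j'}$, leaving at least $\min\{t-s',\eta_{l+2}\}f_{j'}$.

In both cases the gain of $j'$ is at least

$$\eta_{l+1}f_{j'}\ge\eta_{l+1}e^{\lambda s}/M_{l+1}=3f_j.$$

This exceeds the gain of $j$, a contradiction.

3. *Greedy profit.* When a site $j$ of group $(l,s)$ with $l<k$ is opened, every group $(l+1,s')$ with $s+2\eta_{l+1}\le s'\le t-\eta_{l+1}$ is already open. There are at least $(t-s)/\eta_{l+1}-4$ such groups. So the gain of $j$ is at most $4\eta_{l+1}f_j$.

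By (11) and $e^{\lambda\eta_l}\le2$, each level $l<k$ contributes at most $8e^{\lambda t}$. Level $k$, where gains are at most $2f_j$, contributes at most $4\lambda e^{\lambda t}$. Thus

$$z_G(\tau)\le(8k+4\lambda)e^{\lambda t}.$$

4. *Optimal profit.* Open the groups $(0,s)$ with $t-2/\lambda\le s\le t-1/\lambda$. There are at least $\lambda^{k+1}$ of them. They do not overlap, and each earns at least $e^{\lambda t-2}/\lambda$. Hence

$$\frac{z_I(\tau)}{z_G(\tau)}\ge\frac{\lambda^k}{60(k+\lambda)}. \tag{12}$$

5. *Size.* We have $M_0=3^k\lambda^{k(k+3)/2}$. There are at most $3(k+1)\lambda^{k+2}M_0$ sites, and $\Phi\le e^{2\lambda}M_0$. Fix $\varepsilon\in(0,1)$ and choose

$$\lambda=\Big\lfloor\frac{\ln n}{\ln\ln n}\Big\rfloor,\qquad k=\Big\lfloor(1-\varepsilon)\sqrt{2\ln n/\ln\ln n}\Big\rfloor.$$

The number of sites and the spread are then at most $n^{(1-\varepsilon)^2+o(1)}$, which is below $n$ for large $n$. The logarithm of the right side of (12) is $(1-\varepsilon-o(1))\sqrt{2\ln n\ln\ln n}$. Since $\varepsilon$ is arbitrary, the proposition follows. □

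The remaining examples use a grid of break-even multipliers. For an integer $T\ge1$, let

$$\delta=\sigma/T,\qquad\theta_b=1+(T+1-b)\delta\qquad(b=0,\dots,T).$$

Given $\tau\in W$, put $\xi_b=\theta_b-\tau$. There is a unique $h\in\{0,\dots,T\}$ with $\delta\le\xi_h<2\delta$, and

$$\xi_b<(h-b+2)\delta\quad\text{for all } b. \tag{13}$$

An algorithm *attains ratio $r(n)$ somewhere in $W$* if, for every rational instance with $n$ large, it returns some rational $\tau\in W$ and a set $S$ with $\pi(S,\tau)\ge z_I(\tau)/r(n)$.

**Proposition 5.** Let $n\ge64$, $1/n\le\sigma\le1$ and $D=\lfloor\frac14\sqrt{n/\sigma}\rfloor$.

(a) Some instance with $n$ sites has $z_I(\tau)/z_G(\tau)\ge(D-1)/3$ for every $\tau\in W$.

(b) Some instance with $n$ sites has $z(\tau)/z_I(\tau)\ge D/4$ for every $\tau\in W$.

(c) For fixed rational $\sigma$ and fixed $\varepsilon>0$, no polynomial algorithm attains ratio $n^{1/2-\varepsilon}$ somewhere in $W$, unless P = NP.

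*Proof.* Let $G$ be a graph on $D\ge2$ vertices, with vertex weights $\omega_v\in[1,2]$. Let $\alpha$ be the largest weight of an independent set. Take $T=\lceil4\sigma D\rceil$ and $M=8D$.

For each $b=0,\dots,T$, create a block with one site per vertex. The site of $v$ has cost $M^b\omega_v$ and break-even multiplier $\theta_b$. Adjacent sites of the block overlap by $M^b/D$. Condition (10) holds. The number of sites is at most $D(4\sigma D+2)$, which is at most $n$ for the stated $D$.

Fix $\tau\in W$. Call Block $h$, and Block $h+1$ if it exists, *active*. Put

$$X=\sum_{b\text{ active}}M^b\xi_b\ge M^h\delta.$$

The blocks fall into three kinds.

- In Blocks $b>h+1$, every gain is negative.
- By (13), Blocks $b<h$ together yield at most $2DM^h\delta\sum_{p\ge1}(p+2)M^{-p}\le M^h\delta\le X$.
- In an active block, a site has initial gain $M^b\omega_v\xi_b<4\delta M^b\le M^b/D$. So its gain is negative whenever a neighbour is open.

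Any solution can therefore be reduced, without loss of profit, to an independent set in each active block. It follows that

$$\alpha X\le z_I(\tau)\le(\alpha+1)X,$$

and that a solution of profit $\pi$ yields an independent set of weight at least $\pi/X-1$.

For (a), let $G$ be a star whose centre has weight 2 and whose leaves have weight 1. In an active block the heuristic opens at most the centre. Thus $z_G(\tau)\le3X$, whereas $\alpha\ge D-1$.

For (b), let $G$ be complete with unit weights, so that $z_I(\tau)\le2X$. Each demand has positive revenue at no more than two sites. Setting $y_j=\frac12$ on the active blocks therefore gives $z(\tau)\ge DX/2$.

For (c), let $G$ be any graph with unit weights, and assume $\varepsilon<\frac12$. The instance has $n\le6D^2$ sites, and its numbers have $O(D\log D)$ bits. The supposed algorithm gives an independent set of size at least

$$\max\{1,\ \alpha/n^{1/2-\varepsilon}-1\}\ge\alpha/(5D^{1-2\varepsilon}).$$

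But approximating a maximum independent set within $D^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [8, 16]. □

Thus Proposition 1 is tight up to a constant factor for all $\sigma\in[1/n,1]$. By (b), no algorithm has a guarantee of smaller order against the linear relaxation, whatever its running time.

**Proposition 6.** Fix $\sigma\in(0,1]$, and consider instances in which every fixed cost is 1.

(a) For large $n$, some instance has $z_I(\tau)/z_G(\tau)\ge\ln n/(50\sigma)$ for every $\tau\in W$.

(b) For rational $\sigma$, no polynomial algorithm attains ratio $\ln n/(250\sigma)$ somewhere in $W$, unless P = NP.

*Proof.* Part (b) is proved in the Appendix. For (a), take $T=\lfloor\frac12\log_2n\rfloor$ and $D=\lfloor1/(2\delta)\rfloor$. For each $b=0,\dots,T$, create:

- $D2^b$ *good* sites, each of stand-alone revenue $\theta_b$;
- $2^b$ *decoys*, each of stand-alone revenue $\theta_b+\delta/2$.

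A decoy of index $b$ overlaps every good site of index $b'\le b$ by $\delta2^{-b}$. The overlaps of a decoy total at most $2D\delta\le1$. Those of a good site of index $b'$ total $\theta_{b'}-1$. So (10) holds, and there are at most $(D+1)2^{T+1}\le n$ sites.

Suppose that only decoys have been opened so far, and let $b$ be the least index of a closed decoy. That decoy would add revenue $\theta_b+\delta/2$, while a good site would add at most $\theta_b$. Once all decoys are open, a good site would add $1\le\tau$. Hence no good site is ever opened. By (13),

$$z_G(\tau)\le\sum_{b\le h+2}2^b(h-b+3)\delta\le16\cdot2^h\delta.$$

The good sites of index $h$ earn at least $D2^h\delta$. The ratio is therefore at least $D/16$, which exceeds $\ln n/(50\sigma)$ for large $n$. □

In Propositions 5(c) and 6(b), the same reductions exclude randomized algorithms that succeed with probability at least $\frac12$, unless NP = RP. This covers algorithms run at a randomly sampled multiplier.

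## 7. Conclusion and future directions

The fixed costs can be removed from the reference value of [14] if one accepts a guarantee for most values of their common multiplier. Propositions 1–6 give the resulting ratio in three regimes and show that each is attained.

– Propositions 1 and 2 also hold for the $K$-facility problem, which adds the constraint $|y|\le K$. The only new case is in Lemma 1, when the run stops with $|S|=K$. Then $V(S)\ge Kg\ge v/2$ directly.

– Propositions 1–3 use only (5), (6) and the fact that $\rho_j(S)$ is nonincreasing in $S$. They therefore hold for any nondecreasing submodular revenue with $V(\emptyset)=0$. For the relaxation one takes $V(y)=\min_S\{V(S)+\sum_jy_j\rho_j(S)\}$, as in [15]. It satisfies (5) by definition, and (6) by taking the union of two minimizing sets.

– For arbitrary fixed costs, a factor $n^{o(1)}$ still separates the greedy guarantee from the hardness result. The greedy ratio for spreads between $1$ and $n$ also remains to be determined.

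## Appendix – Proof of Proposition 6(b)

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a map $p_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$, oriented from left to right. A labelling $\ell$ satisfies $e$ if $p_e(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges satisfied by one labelling. We use the following result.

**Theorem** (Dinur and Steurer [4]). For every constant $\kappa>0$, given an instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-\kappa}$.

The reduction follows the partition-system method of [5, 11]. Three-wise independence suffices here, which keeps the size polynomial.

**The block.** Remove isolated vertices. Take a prime $q\in[N^2,2N^2]$ and identify $\Sigma$ with a subset of $\mathbb F_q$.

A *slot* at a right vertex $v$ is a pair $(e,e')$ of edges, where $e'=(u,v)$ and $e$ also leaves $u$. Its weight is $\omega=1/(\deg u\deg v)$. The weights of the slots at $v$ sum to 1, and $q\omega\ge1$. So these slots can be given disjoint sets $B_{e,e'}\subseteq\mathbb F_q$ of size $\lfloor q\omega\rfloor\ge q\omega/2$.

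The sites are the pairs $(e,a)\in E\times\Sigma$. There is a demand $(v,g)$ for each right vertex $v$ and each polynomial $g$ of degree at most 2 over $\mathbb F_q$. Site $(e,a)$ *hits* this demand through a slot $(e,e')$ at $v$ if

$$g(p_{e'}(a))\in B_{e,e'}.$$

The demand is worth $(\deg v)/q^3$ at the sites that hit it, and zero elsewhere.

Counted with multiplicity, the hits of $(e,a)$ have a total worth $r_e\in[\frac12,1]$, which does not depend on $a$. Given $\theta\ge1$, add for each edge $e$ one demand worth $\theta-r_e$ at all the sites $(e,\cdot)$.

A second site with the same first coordinate adds revenue at most $r_e\le\tau$. So it suffices to consider sets $S$ with at most one site per edge. Let $X_v$ be the number of hits of $S$ on $(v,g)$ for a uniformly random $g$, and put $\xi=\theta-\tau$. Then

$$\pi(S,\tau)=\xi|S|-\sum_v(\deg v)\,\mathbb E(X_v-1)^+. \tag{14}$$

**Lemma 3.** If the Label Cover value is 1, the block has a solution of profit $\xi|E|$. If the value is at most $\varepsilon$, every solution has profit at most $(3\xi^2+\varepsilon/3)|E|$.

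*Proof.* Suppose $\ell$ satisfies every edge, and open $(e,\ell(u))$ for each edge $e$ leaving $u$. All slots at $v$ then test the same number $g(\ell(v))$ against disjoint sets. So $X_v\le1$, and (14) gives the first claim.

For the second claim, write $X_v=\sum_{a\in\Sigma}Y_{v,a}$, where $Y_{v,a}$ counts the hits that test $g(a)$. Each $Y_{v,a}$ is a 0–1 variable that depends only on $g(a)$, so any three of them are independent. Let $m_{v,a}=\mathbb EY_{v,a}$ and $m_v=\sum_am_{v,a}$. Each slot is used by at most one site, so $m_v\le1$.

Independence gives $\mathbb E\binom{X_v}3\le\frac{m_v}3\,\mathbb E\binom{X_v}2$. Also, $(X-1)^+\ge\binom X2-\binom X3$ for every integer $X\ge0$. Hence

$$\mathbb E(X_v-1)^+\ge\frac23\,\mathbb E\binom{X_v}2=\frac13\Big(m_v^2-\sum_am_{v,a}^2\Big)\ge\frac13\Big(m_v^2-\max_am_{v,a}\Big). \tag{15}$$

Since $\sum_v(\deg v)m_v=\sum_{(e,a)\in S}r_e\ge|S|/2$, the Cauchy–Schwarz inequality gives

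$$\sum_v(\deg v)m_v^2\ge\frac{|S|^2}{4|E|}. \tag{16}$$

Now label each right vertex $v$ by a maximizer of $m_{v,a}$. At each left vertex $u$, draw a uniformly random edge $e$ leaving $u$. Give $u$ the label $a$ if $(e,a)\in S$, and any label if there is no such site.

A slot $(e,e')$ is drawn in this way with probability $1/\deg u\ge(\deg v)|B_{e,e'}|/q$. So the expected number of satisfied edges is at least $\sum_v(\deg v)\max_am_{v,a}$. This sum is therefore at most $\varepsilon|E|$. Together with (14)–(16), this yields

$$\pi(S,\tau)\le\xi|S|-\frac{|S|^2}{12|E|}+\frac{\varepsilon|E|}3\le\Big(3\xi^2+\frac\varepsilon3\Big)|E|.\qquad\square$$

**The instance.** Take $\kappa=3$ and $T=\lceil\log_2N\rceil$. Then $\varepsilon=(\log N)^{-3}\le\delta^2$ for large $N$. For each $b=0,\dots,T$, take $2^b$ disjoint copies of the block with $\theta=\theta_b$. The instance has polynomial size. It has at most $4N^3$ sites, and we pad it to $n=4N^3$, so that $T\ge\frac13\ln n$.

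Fix any $\tau\in W$. If the Label Cover value is 1, then

$$z_I(\tau)\ge2^h\delta|E|.$$

If the value is at most $\varepsilon$, the blocks with $b>h+1$ yield nothing, by (13) and (14). Lemma 3 then gives

$$z_I(\tau)\le|E|\,\delta^2\sum_{b\le h+1}2^b\Big(3(h-b+2)^2+\frac13\Big)\le74\cdot2^h\delta^2|E|.$$

Both thresholds can be computed from $\tau$. Their ratio is

$$\frac{T}{74\sigma}\ge\frac{\ln n}{222\sigma}>\frac{\ln n}{250\sigma}.$$

An algorithm attaining the last ratio at any $\tau\in W$ would therefore distinguish the two cases. □
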